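# Teaching Adam by Order Alone: Window Bounds for Linear Classifiers on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Imagine a data loader in hostile hands. It cannot add, drop, alter or relabel a training item, and it never sees the learner. It may only permute the stream inside consecutive windows of length $L$. We show that such a teacher can control Adam. The learner is a linear classifier with the perceptron or hinge loss, the inputs are standard Gaussian, and Adam's decay rates satisfy $\max\{\beta_1,1/2\}\le\beta_2<1$. Any unit target $w^*$ with small enough coordinates can be taught to fixed accuracy with $L=e^{O(\|w^*\|_1)}/(1-\beta_2)$. If its coordinates are smaller still, $L=e^{O(1/(1-\beta_2))}$ suffices in every dimension. The success probability tends to one as the learning rate tends to zero, from every start whose route to the target avoids nearly perfect classifiers (and the origin, for the perceptron loss). In particular, noiseless separable data can teach Adam the opposite of the truth, which is impossible for the perceptron. For this task we prove a lower bound against teachers who know everything about the learner. If the truth has $k$ nonzero weights of equal size, $k$ is large enough, and Adam's stabilizer $\epsilon$ is fixed, then the logarithm of the optimal window has order $\min\{\sqrt k,\,1/(1-\beta_2)\}$.

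## 1 Introduction

In optimal teaching, one looks for the cheapest training data that bring a known learning algorithm to a chosen model. Zhang, Ohannessian, Sen, Alfeld and Zhu [18] posed this problem for sequential learners. They showed that three constructed items approximately teach an online perceptron with unknown initial weights, in any dimension. Their teacher uses very large inputs, knows the learning rate and receives feedback. They asked about constrained items, unknown learning rates and other learners. Later work treats gradient descent [8, 9, 10].

In this paper the learner is Adam [7], and the teacher has none of these three advantages. Every item of an i.i.d. stream must be passed on exactly once, with its original label. Only the local order can change, and the cost of teaching is the length of the reordering window.

Adam is known to fail on specially constructed gradient sequences, because it discounts large gradients [5, 12]. We use the same mechanism. On a fixed finite sum, Adam approaches stationarity once $\beta_2$ is close enough to one [19], although its per-sample implicit bias on separable data can differ from the full-batch one [1]. Ordering attacks were demonstrated experimentally in [13]. To our knowledge, no earlier result steers Adam to a prescribed model by reordering typical data, or determines how much reordering this takes.

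The items $(x,y)$ are i.i.d., with $x\sim N(0,I_d)$ and an arbitrary conditional law of $y\in\{-1,1\}$. We write $z=yx$. The law of $z$ has density at most $2$ with respect to $N(0,I_d)$, and the magnitudes $|z_j|=|x_j|$ are independent half-normal variables. The data are *noiseless with truth $u$* if $y=\operatorname{sign}\langle u,x\rangle$ for a unit vector $u$. The learner is Algorithm 1, where operations on vectors act coordinatewise.

**Algorithm 1** Online Adam

1. Learning parameters: initial state $w_0,m_0\in\mathbb R^d$ and $v_0\ge0$, learning rate $\eta>0$, constants $\beta_1,\beta_2,\epsilon,\tau$.
2. **for** $t=1,2,\dots$ **do**
3. &emsp; receive $z_t$, and set $g_t\leftarrow\chi_tz_t$, where $\chi_t=\mathbb 1(\langle w_{t-1},z_t\rangle\le\tau)$
4. &emsp; $m_t\leftarrow\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t\leftarrow\beta_2v_{t-1}+(1-\beta_2)g_t^2$
5. &emsp; $w_t\leftarrow w_{t-1}+\eta\Delta_t$, where $\Delta_t=\dfrac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)}+\epsilon}$

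The choice $\tau=0$ gives the perceptron loss and $\tau=1$ the hinge loss. An item is *active* if $\chi_t=1$. Throughout, we assume
$$\tau\ge0,\qquad 0\le\beta_1\le\beta_2,\qquad \tfrac12\le\beta_2<1,\qquad 0<\epsilon\le1 .$$
We write $\beta=\beta_2$, $M=1/(1-\beta)$ and $\omega_l=(1-\beta_1)\beta_1^l$. Thus $M\ge2$ and $1/4\le\beta^M\le1/e$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. Standard concentration and entropy inequalities can be found in [3].

One estimate is used in both sections. The *plain run* on a sequence $g'$ has zero initial moments and steps $\Delta'_t=m'_t/(\sqrt{v'_t}+\epsilon)$. Since $\omega_l\le\beta^l$, Jensen's inequality gives $|\Delta'_t|\le\sqrt M$ in each coordinate. Also
$$\Big|\frac{m}{\sqrt v+\epsilon}-\Delta'\Big|\le\frac{|m-m'|+\sqrt M\,|\sqrt v-\sqrt{v'}|}{\epsilon},$$
and the bias correction in line 5 multiplies each coordinate by $1+O(\beta^t)$. Hence there is a constant $B\ge\sqrt{Md}$, depending only on $d,\beta_1,\beta_2,\epsilon,m_0,v_0$, such that
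$$\|\Delta_t\|\le B,\qquad \|\Delta_t-\Delta'_t\|\le B\Big(\beta^{t/2}+\sum_{s\le t}\beta^{(t-s)/2}\|g_s-g'_s\|\Big).\tag{1}$$

## 2 Limits of Teaching with Full Knowledge of Adam

We begin with a teacher who knows all the learning parameters and sees the learner's state. We show that even she needs a long window to reverse the truth.

**Definition 1.** *A **teacher with window $L$** receives the stream in consecutive windows of $L$ items and passes each window on in an order of her choice. The order may depend on the current window and on the whole past. She **$\delta$-teaches** a unit vector $w^*$ if*
$$\|w_t\|\to\infty\quad\text{and}\quad\limsup_{t\to\infty}\big\|w_t/\|w_t\|-w^*\big\|\le\delta .$$

On noiseless data, the perceptron never decreases $\langle w_t,u\rangle$, so no window allows one to teach it $-u$. Adam keeps this protection for windows up to an exponential length.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let the data be noiseless with truth $u$, let $\delta\le1/2$, and suppose that*
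$$\log(4L)<c\min\{\epsilon^2/\|u\|_\infty,\ \epsilon^4M\}.$$
*Then, for every initial state and learning rate, every teacher with window $L$ has probability zero of $\delta$-teaching $-u$.*

*Proof.* We compare Adam with a learner that uses one step size for all coordinates. Let $T\ge M$ be a multiple of $L$, and let $v_s$ refer to the plain run on the actual gradients. Put
$$\bar v_s=\sum_{t\le s}(1-\beta)\beta^{s-t}\chi_t,\qquad W_{t,j}=\sum_{s=t}^T\frac{\omega_{s-t}}{\sqrt{v_{s,j}}+\epsilon},\qquad \bar W_t=\sum_{s=t}^T\frac{\omega_{s-t}}{\sqrt{\bar v_s}+\epsilon}.$$
Let $R_j=\sum_{t\le T}g_{t,j}(W_{t,j}-\bar W_t)$. By (1), as $T\to\infty$,
$$\frac{\langle w_T-w_0,u\rangle}{\eta}=\sum_{t\le T}\bar W_t\chi_t\langle u,z_t\rangle+\sum_ju_jR_j+O(1).\tag{2}$$

**Step 1: a fixed order.** For this step, fix $\chi\in\{0,1\}^T$ and let the $z_t$ be independent $N(0,I_d)$ vectors. The $R_j$ are then independent. Drop the index $j$ and define
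$$Y_s=|\sqrt{v_s}-\sqrt{\bar v_s}|,\qquad \mu_s=\sum_{t\le s}\omega_{s-t}g_t^2,\qquad Z^2=\sum_{s\le T}\mu_s\min\{1,Y_s\}^2 .$$
Jensen's inequality gives $\sum_tg_t^2(W_t-\bar W_t)^2\le Z^2/\epsilon^4$. The weights depend only on magnitudes, so averaging over signs gives
$$\mathbb Ee^{aR}\le\mathbb Ee^{a^2Z^2/(2\epsilon^4)}.\tag{3}$$

The function $\sqrt{v_s}$ of the Gaussian inputs is $M^{-1/2}$-Lipschitz, and $\mathbb Ev_s=\bar v_s$. Therefore $\mathbb EY_s^4\le C/M^2$, and Cauchy–Schwarz gives $\mathbb EZ^2\le CT/M$.

We claim that $Z$ is $C$-Lipschitz. It is the norm of the array $\sqrt{\omega_{s-t}}\,g_t\min\{1,Y_s\}$, and $Y_s\le1$ implies $v_s\le4$. So its derivative in a direction $h$ is almost everywhere at most
$$\|h\|+\Big(\sum_th_t^2\sum_{s\ge t}(1-\beta)\beta^{s-t}\mu_s\mathbb 1(v_s\le4)\Big)^{1/2}.\tag{4}$$
Take an interval $I$ of $\lfloor M\rfloor$ steps, and let $s^*$ be its last step with $v_{s^*}\le4$, if there is one. For $t\le s^*$,
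$$\sum_{s\in I,\ s\ge t}\omega_{s-t}\le\beta^{\max\{0,\min I-t\}}\le4\beta^{s^*-t}.$$
Hence $\sum_{s\in I}\mu_s\mathbb 1(v_s\le4)\le4Mv_{s^*}\le16M$. Summing over consecutive intervals bounds the inner sum in (4) by $C$, which proves the claim.

Gaussian concentration now gives $\mathbb Ee^{a'Z^2}\le e^{Ca'T/M}$ for $0\le a'\le c$. Let $\lambda=c'\min\{\epsilon^2/\|u\|_\infty,\epsilon^4M\}$, with $c'$ small. Applying (3) with $a=-\lambda u_j$ yields
$$\mathbb P\Big(\sum_ju_jR_j\le-\frac T{100}\Big)\le\exp\Big(-\frac{\lambda T}{100}+\frac{C\lambda^2T}{\epsilon^4M}\Big)\le e^{-\lambda T/200}.$$

**Step 2: all orders.** There are at most $L^T$ orders and $2^T$ patterns $\chi$. Passing to the true law of the items costs a further factor $2^T$. Suppose that $\log(4L)<\lambda/200$. By the union bound and Borel–Cantelli, almost surely $\sum_ju_jR_j>-T/100$ for all large $T$, whatever the teacher does.

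**Step 3: progress.** The hypothesis excludes $d=1$ if $c$ is small. At the start of each window write $w=-\alpha u+\alpha'e$, where $\alpha'\ge0$ and $e$ is a unit vector orthogonal to $u$. Call an item of this window *good* if
$$\langle u,z\rangle\ge1,\qquad\langle e,z\rangle\le-1,\qquad\|z\|\le10\sqrt d .$$
Given the past, this has probability at least $0.05-0.01$. By the martingale strong law, the lower density of good items is at least $0.04$.

Suppose that the teacher succeeds. Then $\langle w_t,u\rangle\to-\infty$, so eventually $\alpha>0$ and good items satisfy $\langle w,z\rangle\le-\|w\|$. The weights move by at most $\eta BL$ in a window, so all late good items are active.

Every term of the first sum in (2) is nonnegative, and $\bar W_t\ge(1-\beta_1^{T-t+1})/2$. That sum is therefore at least $0.02T-o(T)$. Together with Step 2 this gives $\langle w_T,u\rangle\to+\infty$, a contradiction. $\square$

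## 3 Approximate Teaching with Unknown State and Learning Rate

We now take away the teacher's knowledge of the state and the learning rate, and we give her no feedback. Our strategies act through active items, so we assume that these remain available on the way to the target.

**Definition 2.** *Let $\delta,p\in(0,1/2]$. The **route** of $w_0$ is the set $\{w_0+\alpha(w^*+e):\alpha\ge0,\ \|e\|\le\delta\}$. The start $w_0$ is **admissible** if, for some $\rho>0$, every $w$ within distance $\rho$ of its route satisfies*
$$\mathbb P(\langle w,z\rangle\le\tau)\ge p\quad\text{and}\quad\|w\|+\tau\ge\rho .$$

Here are two examples.

- With the hinge loss, if every linear classifier has error at least $p$, then all starts are admissible.
- For noiseless data, $w^*=-u$ and $\delta<\sin(\pi p)$, every nonzero start with error above $p$ is admissible. To see this, write $w_0=\alpha u+\alpha'e$ with $\alpha'\ge0$ and $e\perp u$ a unit vector. The route lies at positive depth inside the halfspace $\{w:\langle w,\sin(\pi p)u-\cos(\pi p)e\rangle<0\}$, on which the error is at least $p$.

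**Definition 3.** *A **blind strategy** is a randomized rule that orders a window using only the items in it, applied independently to every window. The **teaching window** $TW_{\delta,p}(w^*)$ is the least $L$ for which some blind strategy has the following property: for every admissible $w_0$ and all $m_0,v_0$, it $\delta$-teaches $w^*$ with probability tending to one as $\eta\to0$.*

**Theorem 2.** *For $\delta,p\in(0,1/2]$ there is a constant $C=C(\delta,p)$ such that the following hold for every dimension, every law of the labels and every unit vector $w^*$.*

1. *If $\|w^*\|_\infty\le1/C$, then $TW_{\delta,p}(w^*)\le Me^{C\|w^*\|_1}$.*
2. *If $\|w^*\|_\infty\le\epsilon^2/(CM)$, then $TW_{\delta,p}(w^*)\le e^{CM}$.*

*The strategies depend only on $w^*,\beta_2,\delta$ and $p$.*

**Corollary 1.** *Let the data be noiseless, with a truth $u$ that has $k$ nonzero coordinates of equal magnitude. There are $c,C>0$, depending only on $\delta,p,\epsilon$, such that for $k\ge\max\{C,\log^2M\}$,*
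$$c\min\{\sqrt k,M\}\le\log\big(4\,TW_{\delta,p}(-u)\big)\le C\min\{\sqrt k,M\}.$$

*Proof.* Here $\|u\|_1=1/\|u\|_\infty=\sqrt k$. The start $-u$ is admissible, so Theorem 1 gives the lower bound. For the upper bound, use part 2 of Theorem 2 when it applies. Otherwise $\sqrt k=O(M/\epsilon^2)$, and we use part 1. $\square$

We prove Theorem 2 by computing the drift of a frozen learner. Fix a blind strategy and a Borel set $A\subset\mathbb R^d$. Extend the stream to all integer times and put $\chi_t=\mathbb 1(z_t\in A)$. Define
$$r_t=|g_t|,\qquad v_t=\sum_{l\ge0}(1-\beta)\beta^lr_{t-l}^2,\qquad m_t=\sum_{l\ge0}\omega_lg_{t-l},\qquad W_t=\sum_{l\ge0}\frac{\omega_l}{\sqrt{v_{t+l}}+\epsilon}.$$
Let $\bar{\mathbb E}$ denote expectation averaged over the $L$ positions $t$ of one window. The process is stationary with period $L$, so its *drift* is
$$V(A)=\bar{\mathbb E}\,\frac{m_t}{\sqrt{v_t}+\epsilon}=\bar{\mathbb E}[g_tW_t].$$
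The teacher cannot change the mean of $g_t$. She will instead arrange for $W_{t,j}$ to be larger when $g_{t,j}$ has the sign of $w^*_j$.

**Lemma 1 (drift suffices).** *Suppose that whenever $\mathbb P(z\in A)\ge p$, we have $V(A)=\alpha(w^*+e)$ for some $\alpha\ge1$ and $\|e\|\le\delta/4$. Then $TW_{\delta,p}(w^*)\le L$.*

*Proof.* Let $w_0$ be admissible and let $\mathcal N$ be the $\rho$-neighborhood of its route. Put $A(w)=\{z:\langle w,z\rangle\le\tau\}$. Cut time into blocks of length $T$, a multiple of $L$, and write
$$w_{(i+1)T}-w_{iT}=\eta T\big(V(A(w_{iT}))+\xi_i\big),\qquad\|\xi_i\|\le2B .$$

Compare block $i$ with the plain run whose gradients vanish before the block and use the frozen set $A(w_{iT})$ inside it. Condition on the past. The average step of this run has mean $V(A(w_{iT}))+O(1/T)$, by the estimate in (1) applied to the stationary run. Its variance is $O(1/T)$, by the same estimate and the Efron–Stein inequality over windows. Both bounds are uniform in the frozen set.

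Inside the block, the actual and frozen gradients differ only if
$$|\langle w_{iT},z_s\rangle-\tau|\le\eta TB\|z_s\|.$$
The sum of $\|z_s\|$ over such items does not depend on their order. By Gaussian anti-concentration, its conditional mean tends to zero with $\eta$, uniformly over $\|w_{iT}\|+\tau\ge\rho$.

Choose $T$ large and then $\eta$ small. By (1), whenever $w_{iT}\in\mathcal N$ we have $\|\xi_i\|\le X_i+S_i$. Here $0\le X_i\le2B$ has conditional mean at most $\delta/32$, and
$$S_i=\frac{CBM}{T}\Big(1+\sum_{s\le iT}\beta^{(iT-s)/2}\|z_s\|\Big).$$
The sequence $S_i$ is stationary and ergodic, does not depend on $\eta$, and has mean at most $\delta/32$.

By Azuma's inequality and the ergodic theorem, the following has probability tending to one as $K\to\infty$, uniformly in small $\eta$:
$$\sum_{i<n}\|\xi_i\|\le n\delta/8+K\quad\text{for all $n$ up to the first exit of $w_{nT}$ from $\mathcal N$.}$$
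On this event, $w_{nT}$ is within $\eta TK$ of $w_0+\alpha(w^*+e)$ for some $\alpha\ge\eta Tn$ and $\|e\|\le3\delta/8$. Once $\eta TK<\rho$, there is no exit. Steps are bounded, so the teacher $\delta$-teaches $w^*$. $\square$

Let $F$ be the half-normal distribution function and let $\psi=1-2F$. This function is decreasing, $2$-Lipschitz and bounded by one, and its half-normal mean is zero. The next lemma concerns a single coordinate.

**Lemma 2 (weights).** *The following hold for $0<\epsilon\le2$.*

*(a) $\bar{\mathbb E}[r_t^2W_t^2]\le8$.*

*(b) If $r,\hat r$ are jointly stationary with period $L$ and have weights $W,\hat W$, then $\bar{\mathbb E}(W_t-\hat W_t)^2\le\epsilon^{-4}\,\bar{\mathbb E}(r_t-\hat r_t)^2$.*

*(c) Let $L\ge M$, and let $W'$ be the weights with $\epsilon+\zeta$ in place of $\epsilon$. Then $\bar{\mathbb E}[r_t|W_t-W'_t|]\le C\zeta^{1/6}$. This also holds conditionally on any event independent of the items.*

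*(d) Consider any independent magnitudes with second moments at most $2$, of which $r_t$ and $r_{t'}$ are half-normal, $t'\ne t$. Then $\mathbb E[\psi(r_{t'})r_tW_t]\ge0$. If $t'<t$, this expectation is at least $c\beta^{t-t'}/M$.*

*Proof.* (a) Since $v_{t+l}\ge\beta^lv_t$ and $\beta_1\le\beta$, we have $W_t\le2/(\sqrt{v_t}+\epsilon)$. We use the logarithmic telescoping familiar from [4]. With $\tilde v=v+\epsilon^2$,
$$(1-\beta)\frac{r_t^2}{\tilde v_t}\le1-\frac{\beta\tilde v_{t-1}}{\tilde v_t}\le\log\frac{\tilde v_t}{\beta\tilde v_{t-1}}.$$
Averaging gives $\bar{\mathbb E}[r_t^2/\tilde v_t]\le M\log(1/\beta)\le2$.

(b) The triangle inequality gives $(\sqrt{v_t}-\sqrt{\hat v_t})^2\le\sum_l(1-\beta)\beta^l(r_{t-l}-\hat r_{t-l})^2$. The map $a\mapsto1/(a+\epsilon)$ is $\epsilon^{-2}$-Lipschitz on $[0,\infty)$. Now apply Jensen's inequality and average.

(c) For $q>0$,
$$\min\{v_t,q\}\ge\beta\min\{v_{t-1},q\}+(1-\beta)r_t^2\mathbb 1(v_t\le q).$$
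Summing over a window gives $\sum_tr_t^2\mathbb 1(v_t\le q)\le q(L+M)\le2qL$. Splitting according to whether $|z_t|\le q^{1/3}$, we get $\bar{\mathbb E}[r_t\mathbb 1(v_t\le q)]\le\min\{1,3q^{2/3}\}$. Integrating against $q^{-19/12}dq$ gives $\bar{\mathbb E}[r_tv_t^{-7/12}]\le C$. Finally,
$$0\le W_t-W'_t\le\zeta^{1/6}\sum_l\omega_lv_{t+l}^{-7/12}\le3\zeta^{1/6}v_t^{-7/12}.$$

(d) The function $G(a)=\mathbb E[r_tW_t\mid r_{t'}=a]$ is nonincreasing. For independent half-normal $a,a'$, the expectation in question equals
$$\tfrac12\,\mathbb E\big[(\psi(a)-\psi(a'))(G(a)-G(a'))\big]\ge0 .$$
For $t'<t$, restrict to $a\le1/2$ and $a',r_t\in[1,2]$. Raising $r_{t'}$ from $a$ to $a'$ raises $v_{t+l}$ from $v$ to $v'$, where $v'-v\ge\frac34\beta^{t+l-t'}/M$ and $v'$ has conditional mean at most $4$. Moreover,
$$\frac1{\sqrt v+\epsilon}-\frac1{\sqrt{v'}+\epsilon}\ge\frac{v'-v}{2(\sqrt{v'}+2)^3}.$$
Jensen's inequality and $\sum_l\omega_l\beta^l\ge1/2$ finish the proof. $\square$

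Both strategies attach a tag $\theta$ to each item and order the window according to the tags. The labels and the unknown set $A$ then disturb the drift by a vector of bounded length, however large $d$ is.

**Lemma 3 (signs).** *Suppose that, given some side information, the pairs $(\theta,z)$ in a window are independent and the order is determined by the tags. Suppose also that each pair has density at most $4$ with respect to a probability measure $P(d\theta)\nu_\theta(dz)$, where $\nu_\theta=\bigotimes_j\nu_{\theta,j}$. These measures may depend on the side information and on the item's original index.*

*Let $b_{t,j}$ be the mean of $\operatorname{sign}z_j$ under $\nu_{\theta_t,j}$, given $|z_j|=|z_{t,j}|$. Let $\mathcal G$ consist of the side information, tags and activity bits of all windows, and put*
$$D_j=\bar{\mathbb E}\big[\chi_t\,\mathrm{KL}\big(\mathrm{law}(z_{t,j}\mid\mathcal G)\,\|\,\nu_{\theta_t,j}\big)\big].$$
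*Then $\sum_jD_j\le3/2$ and $\|V(A)-\bar{\mathbb E}[b_tr_tW_t]\|\le5$.*

*Proof.* For one item let $h\le4$ be the density, and let $h_A(\theta)=\int_Ah\,d\nu_\theta$. Given $\theta$ and activity, the divergence of its law from $\nu_\theta$ is at most $\log(4/h_A)$. Divergence from a product measure is at least the sum of the marginal divergences. Since $\int h_A\log(4/h_A)\,dP\le4/e$, the first claim follows.

Given $\mathcal G$, the items are independent, and $W_{t,j}$ depends only on the magnitudes in coordinate $j$. Hence $V_j=\bar{\mathbb E}[\tilde b_{t,j}r_{t,j}W_{t,j}]$, where $\tilde b_{t,j}=\mathbb E[\operatorname{sign}z_{t,j}\mid\mathcal G,|z_{t,j}|]$. The chain rule and Pinsker's inequality give $\bar{\mathbb E}[\chi_t(\tilde b_{t,j}-b_{t,j})^2]\le2D_j$. By Cauchy–Schwarz and Lemma 2(a), the squared error in coordinate $j$ is at most $16D_j$. $\square$

We also use the following transportation inequality. If $\nu$ is a product of half-normal laws, then any law $Q$ can be coupled with $\nu$ so that
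$$\mathbb E\|X-\hat X\|^2\le C\,\mathrm{KL}(Q\|\nu).\tag{5}$$
This is Talagrand's Gaussian inequality [15], after taking absolute values. It also holds for a one-dimensional $\nu$ whose density with respect to the half-normal law lies in $[1/2,3/2]$. Indeed, bounded perturbations preserve the logarithmic Sobolev inequality [6], which implies (5) [2, 11].

*Proof of Theorem 2.* Fix $A$ with $\mathbb P(z\in A)\ge p$. For each part of the theorem we exhibit a strategy and verify the hypothesis of Lemma 1.

**Case 1: sorting by a few bits.** Let $\lambda$ be a large constant and assume $q_j:=\lambda|w^*_j|\le1$ for all $j$. In each window the teacher does the following.

1. She draws a set $J$ that contains each coordinate $j$ independently with probability $q_j$.
2. For each item and each $j\in J$, she independently draws a bit $\theta_j\in\{-1,1\}$ with mean $\frac12\big(\psi(|z_j|)+\operatorname{sign}(w^*_jz_j)\big)$. She sets $\theta_j=0$ for $j\notin J$.
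3. She sorts the window by $\theta$, breaking ties by the original order.

Thus helpful signs travel with small magnitudes, and harmful signs with large ones.

Lemma 3 applies with side information $J$, with $P$ uniform, and with $\nu_{\theta,j}$ having density
$$1+\tfrac{\theta_j}2\big(\psi(|z_j|)+\operatorname{sign}(w_j^*z_j)\big)$$
with respect to the Gaussian. Here the density bound is $2$. Up to an error of norm $5$, coordinate $j$ of the drift is therefore
$$\operatorname{sign}(w^*_j)\ \bar{\mathbb E}\Big[\frac{\theta_{t,j}\,r_{t,j}}{2+\theta_{t,j}\psi(r_{t,j})}W_{t,j}\Big].\tag{6}$$
We simplify (6) in four steps, with parameters $0<\zeta\le1$ and $H\in\mathbb N$.

*Raise the stabilizer.* Replace $\epsilon$ by $\epsilon+\zeta$ for the rest of this case. By Lemma 2(c), conditioned on $j\in J$, this changes (6) by at most $Cq_j\zeta^{1/6}$.

*Idealize the magnitudes.* Given $\mathcal G$, use (5) to couple each active $r_{t,j}$, independently, with a variable $\hat r_{t,j}$ of density $1+\theta_{t,j}\psi/2$ with respect to the half-normal law. Put $\hat r_{t,j}=0$ at inactive positions. Then $\bar{\mathbb E}(r_{t,j}-\hat r_{t,j})^2\le CD_j$.

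The maps $r\mapsto r/(2\pm\psi(r))$ are Lipschitz. By Lemma 2(b), replacing $r$ by $\hat r$ changes (6) by at most $C\sqrt{D_j}/\zeta^2$. The denominator in (6) now cancels the density of $\hat r_{t,j}$. So an active position contributes $\theta_{t,j}/2$ times the conditional mean of $\hat r_{t,j}\hat W_{t,j}$, computed with $\hat r_{t,j}$ half-normal.

*Remove the boundaries between tags.* For active $t$, let $\Phi_t^\pm$ be this conditional mean when all other active magnitudes have density $1\pm\psi/2$. Put $\Phi_t^\pm=0$ for inactive $t$. These numbers lie in $[0,1/\zeta]$. They depend on the activity bits but not on $j$.

If all positions within distance $H$ of $t$ share its bit $\theta_{t,j}=\pm1$, then the conditional mean differs from $\Phi_t^\pm$ by at most $C\beta^{H/2}/\zeta^2$. This is because earlier positions have total weight at most $\beta^H$ in $v$, and later ones have total weight at most $\beta^H$ in $W_t$.

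At most $2H2^{|J|}$ positions of the window fail the condition. Also $\mathbb E[2^{|J|}\mid j\in J]\le2e^{\lambda\|w^*\|_1}$. At a cost of $Cq_j\zeta^{-2}(\beta^{H/2}+He^{\lambda\|w^*\|_1}/L)$, the expectation in (6) thus becomes
$$\tfrac12\,\bar{\mathbb E}\big[\mathbb 1(\theta_{t,j}=1)\Phi_t^+-\mathbb 1(\theta_{t,j}=-1)\Phi_t^-\big].$$

*Decouple the bits.* Including the randomness of $J$, the tag at a random position has density at most $2$ with respect to the product law in which $\theta_j=\pm1$ each have probability $q_j/2$. Under that law, for either fixed sign, the functions $\mathbb 1(\theta_j=\pm1)-q_j/2$ are orthogonal and have norm at most one. By Bessel's inequality, replacing the indicators by $q_j/2$ changes the whole drift vector by at most $C/\zeta$.

Put $\kappa=\frac14\bar{\mathbb E}[\Phi_t^+-\Phi_t^-]$. Since $\|q\|=\lambda$, the four steps give
$$\|V(A)-\lambda\kappa w^*\|\le\frac C{\zeta^2}+C\lambda\Big(\zeta^{1/6}+\frac{\beta^{H/2}+He^{\lambda\|w^*\|_1}/L}{\zeta^2}\Big).\tag{7}$$

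To bound $\kappa$, switch the densities from $1-\psi/2$ to $1+\psi/2$ one position at a time. Lemma 2(d) gives
$$\Phi_t^+-\Phi_t^-\ge\frac cM\sum_{t'<t}\chi_t\chi_{t'}\beta^{t-t'}.$$
Take $L$ to be a multiple of $\ell=\lceil2M/p\rceil$ and cut the window into intervals of length $\ell$. On average an interval has at least $p\ell\ge2$ active items. By convexity, it has on average at least $(p\ell)^2/4$ active pairs. Therefore $\kappa\ge cp^2\ell\beta^\ell/M\ge c(p)>0$.

Now choose $\zeta$ small, then $H=\lceil hM\rceil$ with $h$ large, then $\lambda$ large, all depending only on $\delta,p$. Finally take $L$ to be a large constant times $Me^{\lambda\|w^*\|_1}$, rounded up to a multiple of $\ell$. Then $\lambda\kappa\ge1$, and the right side of (7) is at most $\lambda\kappa\delta/4$. Since $\|w^*\|_1\ge1$, this proves part 1.

**Case 2: matching items to chance fluctuations.** In high dimension it is too costly to create differences between the coordinates of $v$. The teacher instead exploits those that arise by chance. Let
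$$n=\lceil M\rceil,\qquad\lambda=\frac{C_0}{\delta p^2},\qquad N=\big\lceil8e^{\lambda^2n}/p^2\big\rceil,\qquad L=2Nn,$$
where $C_0$ is a large absolute constant. The hypothesis of part 2 lets us assume $\lambda n\|w^*\|_\infty\le p^2/16$.

The first half of the window is divided into $N$ groups of $n$ items, called *primers*. For group $i$ put
$$\Psi_{ij}=\sum_{z\text{ in group }i}\psi(|z_j|),\qquad R_i(z)=\prod_j\big(1+\lambda w^*_j\Psi_{ij}\operatorname{sign}z_j\big).$$
Each $R_i$ is a product probability density with respect to the Gaussian. Each item $z$ of the second half independently receives tag $i$ with probability
$$\frac{R_i(z)}{\max\{4N,\sum_lR_l(z)\}},$$
and otherwise tag $0$. This is a variant of the likelihood encoder of information theory [14]. Let $F_i$ be the items with tag $i$. The teacher presents group $1$, then $F_1$, then group $2$, then $F_2$, and so on, and she presents $F_0$ last. Given the primers, $|F_i|$ is binomial with mean at most $n/2$ for $i\ge1$.

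Apply Lemma 3 with the magnitudes of the primers as side information. For a primer, the reference law has uniform signs. For the other items take $P(0)=1/2$ and $P(i)=1/(2N)$, with $\nu_0$ Gaussian and $\nu_i$ of density $R_i$. Up to an error of norm $5$, coordinate $j$ of the drift is $\lambda w_j^*\kappa_j$, where
$$\kappa_j=\frac1L\,\mathbb E\sum_{i=1}^N\Psi_{ij}\sum_{t\in F_i}r_{t,j}W_{t,j}.\tag{8}$$

*The $\kappa_j$ are nearly equal.* Let the pattern $\Pi$ of a window consist of the sizes $|F_i|$ and the activity bits in the order presented. It takes at most $4^L$ values. Let $X_j$ list the $j$th magnitudes of the primers, and let $Y_j$ list those of the other items in the order presented.

The $X_j$ are independent half-normal vectors. All the magnitudes together have density at most $L!$ with respect to the product half-normal law $\nu$. Conditioning on $\Pi$ adds at most its entropy to the expected divergence, so
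$$\sum_j\mathbb E\,\mathrm{KL}(\mathrm{law}(X_j\mid\Pi)\|\nu)\le L\log4,\qquad\sum_j\mathbb E\,\mathrm{KL}(\mathrm{law}(X_j,Y_j\mid\Pi)\|\nu)\le L\log(4L).$$

Apply (5) to $X_j$ given $\Pi$, and then to $Y_j$ given $\Pi$ and $X_j$. This produces i.i.d. half-normal magnitudes $(\hat X_j,\hat Y_j)$ that are independent of $\Pi$. Define
$$\alpha_j^2=\tfrac1L\,\mathbb E\|X_j-\hat X_j\|^2,\qquad\gamma_j^2=\alpha_j^2+\tfrac1L\,\mathbb E\|Y_j-\hat Y_j\|^2 .$$
By the chain rule, $\sum_j\alpha_j^2\le C$ and $\sum_j\gamma_j^2\le C\log(4L)$.

Do this independently in every window. Let $\kappa$ be the value of (8) for the new magnitudes and the old patterns. It does not depend on $j$. We use the identity
$$\Psi rW-\hat\Psi\hat r\hat W=(\Psi-\hat\Psi)\hat r\hat W+\Psi(r-\hat r)W+\Psi\hat r(W-\hat W)$$
and the bounds
$$\sum_i(\Psi_{ij}-\hat\Psi_{ij})^2\le4n\|X_j-\hat X_j\|^2,\qquad\mathbb E|F_i|^2\le n^2,\qquad\mathbb E\Psi_{ij}^4\le3n^2,\qquad W,\hat W\le1/\epsilon .$$
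By Cauchy–Schwarz and Lemma 2(b), the three terms contribute at most $Cn\alpha_j/\epsilon$, $C\sqrt n\,\gamma_j/\epsilon$ and $C\sqrt n\,\gamma_j/\epsilon^2$ to $|\kappa_j-\kappa|$. Since $\log(4L)\le C(\delta,p)M$,
$$\Big(\sum_j(\kappa_j-\kappa)^2\Big)^{1/2}\le C(\delta,p)\,M/\epsilon^2.\tag{9}$$

*The common value is positive.* Expand $\hat\Psi_{ij}$ as a sum over primers. An inactive primer contributes zero, because $\psi$ has mean zero. So Lemma 2(d) gives
$$\kappa\ge\frac c{LM}\,\mathbb E\sum_{i=1}^N\ \sum_{t'\text{ in group }i}\ \sum_{t\in F_i}\chi_{t'}\chi_t\beta^{t-t'}.\tag{10}$$

Fix a primer $z'$ of group $i$ and an item $z$ of the second half. Let $f$ be $\mathbb 1_A$ times the density of an item with respect to the Gaussian. Write $\mathbb E_0$ for expectation with all items Gaussian, so that $0\le f\le2$ and $\mathbb E_0f\ge p$.

Given $z$, each $R_l(z)$ has mean one. Hence $\sum_{l\ne i}R_l(z)\le2N$ with probability at least $1/2$, independently of group $i$. The probability that both items are active and $z$ gets tag $i$ is therefore at least
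$$\frac1{8N}\mathbb E_0\big[f(z')f(z)R_i(z)\mathbb 1(R_i(z)\le2N)\big]\ge\frac1{8N}\Big(\mathbb E_0[f(z')f(z)R_i(z)]-\frac2N\mathbb E_0R_i(z)^2\Big).\tag{11}$$
Here $\mathbb E_0R_i(z)^2\le\prod_j(1+\lambda^2nw_j^{*2})\le e^{\lambda^2n}$, so the subtracted term is at most $p^2/4$.

For the first term, average over the other primers and expand the product. This gives
$$\sum_{S\subset[d]}\ \prod_{j\in S}(\lambda w_j^*)\ \mathbb E_0\Big[f(z')\prod_{j\in S}\psi(|z'_j|)\Big]\ \mathbb E_0\Big[f(z)\prod_{j\in S}\operatorname{sign}z_j\Big].$$
The empty set contributes at least $p^2$. Each of the two families of products is orthogonal, with norms at most one. By Cauchy–Schwarz and Bessel's inequality, the other sets contribute at most $4\lambda\|w^*\|_\infty\le p^2/4$ in absolute value. So (11) is at least $p^2/(16N)$.

Given the primers, $z$ and its tag, the distance $t-t'$ has mean at most $3n/2$. By Jensen's inequality, $\beta^{t-t'}$ has conditional mean at least $c$. There are $(Nn)^2$ pairs $(z',z)$, so (10) gives $\kappa\ge cp^2$, with $c$ independent of $C_0$.

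Choose $C_0$ so that $\lambda\kappa\delta\ge40$. By (9) and the hypothesis on $\|w^*\|_\infty$,
$$\|V(A)-\lambda\kappa w^*\|\le5+\lambda\|w^*\|_\infty\,C(\delta,p)M/\epsilon^2\le\lambda\kappa\delta/4 .$$
Lemma 1 applies, and $L\le e^{C(\delta,p)M}$. This proves part 2. $\square$

## 4 Discussions

The two strategies describe two regimes. For a target spread evenly over a large but fixed number of coordinates, a window proportional to Adam's memory $1/(1-\beta_2)$ is enough. Spreading the target further raises the cost, but only up to a ceiling that does not depend on the dimension. At $\beta_2=0.999$ that ceiling is astronomically large, so it should be read as a limit on what can be guaranteed rather than as a practical attack. We have not optimized any constants.

Some restrictions are necessary. Suppose $m_0=v_0=0$ and the data are noiseless. If $u=e_1$, the first weight never decreases, so targets concentrated on one coordinate cannot always be taught. If the inputs lie in $\{-1,1\}^d$, all coordinates of $v_t$ coincide and $\langle w_t,u\rangle$ never decreases. The teacher's power thus comes from variation in the magnitudes of the features.

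Several questions remain. The windows in Theorem 2 do not depend on $\epsilon$, whereas the lower bound weakens as $\epsilon\to0$. Does Corollary 1 hold uniformly in $\epsilon$? How does the teaching window change for the logistic loss, for minibatches or for correlated features? Our proofs rely on updates that act coordinatewise, so matrix-based optimizers such as Shampoo [16] and Muon [17] will need a different argument.

## References

[1] B. Baek, M. Song, and C. Yun. Implicit bias of per-sample Adam on separable data: Departure from the full-batch regime. Preprint, 2025.

[2] S. Bobkov, I. Gentil, and M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*, 80:669–696, 2001.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.

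[5] S. Heilman and S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.

[6] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 46:1159–1194, 1987.

[7] D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

[8] L. Lessard, X. Zhang, and X. Zhu. An optimal control approach to sequential machine teaching. *AISTATS*, 2019.

[9] W. Liu, B. Dai, A. Humayun, C. Tay, C. Yu, L. Smith, J. Rehg, and L. Song. Iterative machine teaching. *ICML*, 2017.

[10] W. Liu, B. Dai, X. Li, Z. Liu, J. Rehg, and L. Song. Towards black-box iterative machine teaching. *ICML*, 2018.

[11] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173:361–400, 2000.

[12] S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

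[13] I. Shumailov, Z. Shumaylov, D. Kazhdan, Y. Zhao, N. Papernot, M. Erdogdu, and R. Anderson. Manipulating SGD with data ordering attacks. *NeurIPS*, 2021.

[14] E. Song, P. Cuff, and H. V. Poor. The likelihood encoder for lossy compression. *IEEE Trans. Inf. Theory*, 62:1836–1849, 2016.

[15] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6:587–600, 1996.

[16] V. Gupta, T. Koren, and Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. *ICML*, 2018.

[17] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Online note, 2024.

[18] X. Zhang, H. G. Ohannessian, A. Sen, S. Alfeld, and X. Zhu. Optimal teaching for online perceptrons. Presented at *NIPS*, 2016.

[19] Y. Zhang, C. Chen, N. Shi, R. Sun, and Z.-Q. Luo. Adam can converge without any modification on update rules. *NeurIPS*, 2022.
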